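\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\inpd}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Descend}{\textsc{Descend}}

\begin{document}

\begin{center}
{\LARGE Iterative Minimization at the Accelerated Rate\\[3pt] for Index-1 Saddle-Point Search}\par\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
This paper shows that an index-1 saddle point can be computed at the cost of a convex minimization, up to logarithmic factors, without knowledge of its unstable direction. The energy is assumed to have an $L$-Lipschitz gradient, to be $\mu$-strongly concave along some unknown direction, and to be $\mu$-strongly convex on the hyperplanes orthogonal to that direction. We construct a deterministic iterative minimization scheme which, from any initial point and in any dimension, reaches the relative accuracy $\varepsilon$ after $O(\sqrt\kappa\,\log^{10}(2\kappa)\log(2\kappa/\varepsilon))$ evaluations of the energy and the force, where $\kappa=L/\mu$. The factor $\sqrt\kappa$ cannot be improved, even if the direction is given. No Hessian and no eigenvector is used.

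\medskip
\noindent{\bf Keywords}: saddle point, transition state, iterative minimization, acceleration, oracle complexity

\noindent{\bf Mathematics Subject Classification (2020)}: Primary 65K05, Secondary 90C47, 90C60

\section{Introduction}

The cost of locating a minimum is well understood for the standard model of a potential well, a strongly convex function with condition number $\kappa$. Steepest descent needs about $\kappa$ force evaluations for each digit of accuracy. Nesterov's method needs about $\sqrt\kappa$, from any initial point, and in high dimension no method does better \cite{NY,Nesterov}.

Transition states are saddle points of index 1, and the corresponding theory for them is much less complete. The common search methods, such as the dimer method \cite{dimer} and the gentlest ascent dynamics \cite{GAD}, climb along the lowest eigenvector of the Hessian and descend in the other directions. Gao, Leng and Zhou \cite{GLZ} viewed the gentlest ascent dynamics as the counterpart of steepest descent, and asked for the counterparts of the faster minimization methods. Their iterative minimization formulation (IMF) converges quadratically near a saddle point, if an eigenvalue problem and a minimization problem are solved exactly at each step. This leaves open the question which decides the actual cost: measured in force evaluations, is a transition state more expensive than a minimum?

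There are several partial answers. Levitt and Ortner \cite{LO} enlarged the known convergence region of the saddle dynamics and showed how it can fail outside that region. A proximal term makes the IMF more robust \cite{IPM}. Momentum variants of the saddle dynamics converge at an accelerated rate in a small neighborhood of the saddle point, with the unstable eigenvectors updated at each step \cite{LZZ,DuShi}. The order $\sqrt\kappa$ is also available in two special situations. One is a quadratic energy, where MINRES \cite{PS} disposes of a single negative eigenvalue at little cost. The other is a given reaction coordinate, which turns the search into a minimax problem with a one-dimensional block; see \cite{FG} and the references there. If the energy is nonlinear and no direction is given, one can minimize the squared force, for which \cite{ALW} gives a bound of order at least $\kappa^2$ under a Lipschitz condition on the Hessian. Su, Zhang and Zhao \cite{SZZ} recently showed that uniform nondegeneracy alone permits a dimension-free first-order method. These last two approaches apply to every index, and a bound valid for every index cannot be better than the order $\kappa$, already for quadratics \cite{Nem92}.

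We prove that for index 1 the order $\sqrt\kappa$ can be attained globally, up to logarithmic factors. Our model of a barrier is an energy which is strongly concave along one unknown direction and strongly convex across it. The coupling between this direction and the others may be strong and nonlinear, and no continuity of the Hessian is assumed. Thus the lowest eigenvector may change at every length scale, and the lowest eigenvalue may vary by the factor $\kappa$. To our knowledge, no bound of order smaller than $\kappa$ was known for this class.

Like the IMF, our scheme minimizes a sequence of objective functions built from the energy. However, it never tries to identify the unstable direction. It keeps two states on opposite sides of the barrier and lowers the energy at a few points of the segment between them. The unknown direction appears only in the analysis, where it provides a vector field along which the objective function decreases unless one of these points is close to the saddle. Our solver for the subproblem profits from such a field at the accelerated rate without knowing it.

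Several ingredients have earlier sources. Pairs of states on the two sides of a barrier are used in the ridge method \cite{IC}, in the step-and-slide method \cite{MF}, and in the level set method of Lewis and Pang \cite{LP}, which includes a bisection on the energy level. Acceleration by making each gradient orthogonal to a sum of earlier ones is due to Nemirovsky and Yudin \cite{NY}, and a bisection line search was used for acceleration without convexity in \cite{HSS}. We treat maxima of smooth functions by Moreau envelopes and prox-linear steps, as in \cite{DP}. Our starting procedure, which descends until it converges or detects nonconvexity, is in the spirit of \cite{CDHS}.

Section 2 reviews the IMF and states our assumption. Section 3 presents the scheme, the convergence result and the solver for the subproblem. Section 4 shows how to start from a single state. An example is given in Section 5, and Section 6 contains concluding remarks.

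\section{Review of the iterative minimization formulation (IMF)}

Let $V$ be an energy function on $\Real^d$. Given the current position $x$, the IMF computes the lowest unit eigenvector $u$ of $\nabla^2V(x)$. With the parameters $\alpha=\beta=1$ of \cite{GLZ}, the next position is the minimizer of
\begin{equation}\label{eq:imf}
y\mapsto V\big(y-uu^\tr(y-x)\big)-V\big(x+uu^\tr(y-x)\big).
\end{equation}
We consider the energies for which some fixed $u$ makes \eqref{eq:imf} strongly convex for all $x$.

\medskip
\noindent{\bf Assumption A.} {\it The gradient of $V\in\mathcal C^1(\Real^d;\Real)$ is $L$-Lipschitz. There is a unit vector $v$ such that, for every $x$, the function $V$ is $\mu$-strongly concave on the line $x+\Real v$ and $\mu$-strongly convex on the hyperplane $x+v^\perp$.}
\medskip

These conditions hold locally at every nondegenerate index-1 saddle point of a $\mathcal C^2$ energy, just as strong convexity holds locally at a nondegenerate minimum. We assume them on $\Real^d$. The numbers $L$ and $\mu$ are given, $\kappa=L/\mu$, and $v$ is unknown. An \emph{evaluation} returns $V(x)$ and $\nabla V(x)$ at one point. We count evaluations only, and all other computations are taken to be exact. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

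The field $(I-2vv^\tr)\nabla V$ is Lipschitz and $\mu$-strongly monotone. Hence $V$ has a unique stationary point $x^*$, and $\mu\norm{x-x^*}\le\norm{\nabla V(x)}\le L\norm{x-x^*}$. Write
\[
V^*=V(x^*),\qquad t(x)=\inpd{v}{x-x^*},\qquad P=I-vv^\tr .
\]
The sets $\{V<V^*,\ t>0\}$ and $\{V<V^*,\ t<0\}$ are called the two \emph{valleys}.

\begin{proposition}\label{prop:geo}
The following statements hold for all $x$.
\begin{enumerate}[(a)]
\item $\inpd{\nabla V(x)}{P(x-x^*)}\ge V(x)-V^*+\frac\mu2\norm{x-x^*}^2$.
\item $-t(x)\inpd{\nabla V(x)}{v}\ge V^*-V(x)+\frac\mu2\norm{x-x^*}^2$.
\item If $V(x)<V^*$, then $t(x)\ne0$ and $\sgn t(x)\inpd{\nabla V(x)}{v}\le-\sqrt{2\mu(V^*-V(x))}$. In particular, a continuous path in $\{V<V^*\}$ stays in one valley.
\item If $a$ and $b$ lie in opposite valleys, then $\max\{V(a),V(b)\}\ge V^*-\frac L8\norm{a-b}^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
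Let $t=t(x)$ and $\xi=P(x-x^*)$. Assumption A gives
\begin{align*}
V(x)-\inpd{\nabla V(x)}{\xi}+\tfrac\mu2\norm\xi^2&\le V(x^*+tv)\le V^*-\tfrac\mu2t^2,\\
V^*+\tfrac\mu2\norm\xi^2&\le V(x^*+\xi)\le V(x)-t\inpd{\nabla V(x)}{v}-\tfrac\mu2t^2,
\end{align*}
which are (a) and (b). If $V(x)<V^*$, the right side of (b) is positive and at least $|t|\sqrt{2\mu(V^*-V(x))}$. This gives (c). In (d), the segment $[a,b]$ contains a point with $t=0$, where $V\ge V^*$, while $V\le\max\{V(a),V(b)\}+\frac L8\norm{a-b}^2$ on the whole segment.
\end{proof}

\section{The accelerated formulation}

\subsection{The iterative scheme}\label{ssec:scheme}

All our objective functions have the form
\begin{equation}\label{eq:G}
G=\max\{f_1,\dots,f_m\}+W,
\end{equation}
where each $f_j$ has an $L$-Lipschitz gradient and $W$ is a known proper closed convex function. An evaluation of $G$ returns the values and gradients of all $f_j$ at one point. Since $G+\frac L2\norm\cdot^2$ is convex, the one-sided directional derivative $G'(p;u)$ exists wherever $G(p)$ is finite. The following solver is constructed in \S\ref{ssec:sub}.

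\begin{proposition}\label{prop:desc}
Let $G(x_0)<\infty$, $\Delta>0$, let $T\ge2$ be an integer, and put $\rho=T\sqrt{\Delta/L}$. Call a point \emph{reachable} if it lies within $5\rho$ of $x_0$ and is joined to $x_0$ by a continuous path in $\{G\le G(x_0)+\Delta\}$. There is a deterministic routine $\Descend(G,x_0,\Delta,T)$ which uses $O(T\log^2T)$ evaluations of $G$ and has one of two outcomes.
\begin{enumerate}[(a)]
\item It returns a reachable point $y$ with $G(y)\le G(x_0)-\Delta$.
\item It \emph{stalls}. Then for every $1$-Lipschitz vector field $Z$ there is a reachable point $p$ with
\begin{equation}\label{eq:stall}
G(p)\ge G(x_0)-4\Delta,\qquad G'(p;Z(p))\ge-\Delta\big(60+7\norm{Z(x_0)}/\rho\big).
\end{equation}
\end{enumerate}
\end{proposition}

The routine does not know $Z$, so the analysis may use fields which depend on $v$ and $x^*$. We apply the routine in three ways.

\medskip
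\noindent{\it Sliding.}
A \emph{slide} of a pair $(a,b)$ with parameter $\Delta$ is the call $\Descend(G,0,\Delta,\lceil50\sqrt\kappa\rceil)$ for $G(y)=\max\{V(a+y),V(b+y)\}$. If $y$ is returned, the pair is replaced by $(a+y,b+y)$. A slide of a single point is the case $a=b$. Here $50\sqrt{\Delta/\mu}\le\rho\le51\sqrt{\Delta/\mu}$. So a slide moves the points by $O(\sqrt{\Delta/\mu})$, and it costs $O(\sqrt\kappa\log^22\kappa)$ evaluations.

\begin{lemma}\label{lem:slide}
\begin{enumerate}[(a)]
\item There is an absolute integer $C_1$ such that, if a slide of the point $x$ stalls, then $\mu\norm{x-x^*}^2\le C_1\Delta$ and $V(x)\le V^*+C_1\Delta$.
\item If $V(a),V(b)\le V^*-2\Delta$, a slide leaves each point in its valley. It does not stall if the two points are in the same valley.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Identify $y$ with $x+y$ and take $Z(p)=-(I-2vv^\tr)(p-x^*)$. The sum of Proposition \ref{prop:geo}(a) and (b), together with \eqref{eq:stall}, gives $\mu\norm{p-x^*}^2\le\Delta(60+7\norm{x-x^*}/\rho)$ for some $p$ within $5\rho$ of $x$. Hence $\norm{x-x^*}\le C\rho$. Next take $Z(p)=-P(p-x^*)$. Proposition \ref{prop:geo}(a) and \eqref{eq:stall} give a point $p$ with $V(x)-4\Delta\le V(p)\le V^*+C\Delta$.

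(b) The paths to reachable points lie in $\{G\le V^*-\Delta\}$, so the valleys are preserved. If they coincide, take the constant field $Z=\rho\,\sgn t(a)\,v$. By Proposition \ref{prop:geo}(c), $G'(p;Z)\le-\rho\sqrt{2\mu\Delta}<-67\Delta$ at every reachable $p$. This excludes \eqref{eq:stall}.
\end{proof}

Suppose $V(a),V(b)\le V^*-D$ for a known $D>0$. A \emph{prolonged slide} repeats the following: slide with parameter $D/2$ and replace $D$ by $3D/2$. If the points are in the same valley, they reach any prescribed depth $D'\ge D$ below $V^*$ after $O(1+\log(D'/D))$ slides, and they move by $O(\sqrt{D'/\mu})$ in total. If they are in opposite valleys, Proposition \ref{prop:geo}(d) forces a stall before $D$ exceeds $L\norm{a-b}^2/8$. Running this process on a copy of the pair, until it stalls or $D$ exceeds that value, therefore decides whether $a$ and $b$ are in opposite valleys. We call this the \emph{valley test}. If the assumed depth $D$ is wrong, its answer is arbitrary, but the bound on its cost is the same.

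\medskip
\noindent{\it Leveling.}
Put $n=\lceil C_0\log2\kappa\rceil$, where $C_0$ is a sufficiently large absolute constant. To a radius $R>0$ we attach the parameters
\begin{equation}\label{eq:par}
\lambda=\frac R{800n},\qquad h=\frac{\mu\lambda^2}{16},\qquad \delta=\frac h{4n^2},\qquad\rho=\frac\lambda{40n}.
\end{equation}
Let $T$ be the least positive integer for which $\Delta:=L\rho^2/T^2\le\delta/(10^7n^3)$. Since $LR^2/\delta=O(\kappa n^4)$, we have
\begin{equation}\label{eq:sizes}
2\le T=O(n^{3/2}\sqrt\kappa),\qquad \delta/\Delta=O(n^3),\qquad 2^{-n}(\delta+5LR^2)\le\delta .
\end{equation}
A pair $(a_0,b_0)$ is an \emph{$R$-bracket} if its points lie in opposite valleys, are within $R$ of $x^*$, and have energy at most $V^*-4h$. One iteration of the scheme turns an $R$-bracket into an $R/2$-bracket. Fix an $R$-bracket and let $z=(a_0+b_0)/2$.

For an integer $k$, a pair $(a,b)$ carries the \emph{beads} $x_i=a+\frac ik(b-a)$, $0\le i\le k$. Each bead has a target level $c_i$, and one or both ends are declared \emph{guarded}. For $w\in(0,1]$, let $w_i=1$ for a guarded end and $w_i=w$ for the other beads. Given a convex function $W\ge0$, define
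\[
F_w(a,b)=\max\Big\{0,\ \max_i w_i\big(V(x_i)-c_i\big)\Big\},\qquad G_w=F_w+W .
\]
This is of the form \eqref{eq:G} on $\Real^{2d}$. To \emph{level} the pair, take $w=2^{-n},2^{-n+1},\dots,1$ in turn, and for each $w$ apply $\Descend(G_w,\cdot,\Delta,T)$ repeatedly as long as $F_w>\delta$. If a call stalls, the leveling stalls at the pair from which that call started. Otherwise it ends with $V(x_i)\le c_i+\delta$ for all $i$. The small initial weight prevents a high inner bead from pushing a guarded end over the barrier.

\medskip
\noindent{\it Probing.}
A \emph{probe} at the level $c$ consists of $n$ rounds. In each round we level the current pair with $k=2$, both ends guarded, and all targets equal to $c$. The function $W$ is
\[
W_0(a,b)=\frac{\delta}{4R^2}\max\big\{\norm{a-z}^2,\norm{b-z}^2\big\}
\]
if $\norm{a-b}$ is at most its value at the start of the round, and $+\infty$ otherwise. We then apply the valley test with $D=\delta$ to $a$ and the midpoint. If it reports opposite valleys, the midpoint replaces $b$. If not, the midpoint replaces $a$. The probe \emph{stalls}, and stops, as soon as one of its levelings stalls.

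\medskip
The iteration has three steps. They estimate $V^*$, shorten the pair, and move it to the saddle.

\smallskip
\noindent{\bf Step 1.} Let $c_0=\max\{V(a_0),V(b_0)\}$. Bisect $[c_0,c_0+LR^2]$ $n$ times, using probes started from $(a_0,b_0)$. Keep at the left end a level whose probe stalls, and at the right end a level whose probe does not. Let $\hat c$ be the final left end, and put $c_\pm=\hat c\pm2h$.

\smallskip
\noindent{\bf Step 2.} Consider the three beads at which the probe at the level $\hat c$ stalls. For each such bead $\bar x$ with $\norm{\bar x-z}\le2R$, level the two pairs $(a_0,\bar x)$ and $(b_0,\bar x)$. Here $k=n$, only the first end is guarded, its target is $c_-$, all other targets are $c_+$, and
\begin{equation}\label{eq:W1}
W(a,b)=\frac\delta4\max\Big\{\frac{\norm{a-z}^2}{R^2},\ \frac{\norm{b-\bar x}^2}{\lambda^2}\Big\}.
\end{equation}
Collect the guarded end if the leveling stalls, and all final beads otherwise. Slide each collected point with parameter $h/2$ until its energy is at most $c_-$, and discard it if a slide stalls. Among the remaining points, find by the valley test with $D=\delta$ two which lie in opposite valleys at distance at most $R/4$.

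\smallskip
\noindent{\bf Step 3.} From this pair, run a probe at the level $c_-$. The pair at which it stalls is the new iterate.

\subsection{Convergence result}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm with the following property. For every $d$, every $V$ satisfying Assumption A, every $x_0\in\Real^d$ and every $\varepsilon\in(0,1)$, given only $L$, $\mu$, $x_0$ and $\varepsilon$, it finds a point $x$ with
\[
\norm{x-x^*}\le\varepsilon\norm{x_0-x^*},\qquad\norm{\nabla V(x)}\le\varepsilon\norm{\nabla V(x_0)}
\]
after $O\big(\sqrt\kappa\,\log^{10}(2\kappa)\log(2\kappa/\varepsilon)\big)$ evaluations.

Conversely, let $\kappa\ge4$, $\varepsilon\le1/4$, and let $d$ be large enough. Then every deterministic algorithm needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ evaluations to guarantee the first inequality, even if $v$ is given.
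\end{theorem}

Here we analyze one iteration. The proof of Theorem \ref{thm:main} is completed in Section \ref{sec:start}. The key fact is that a leveling can stall only if one of its beads is near the saddle point.

\begin{lemma}\label{lem:key}
Suppose that a leveling stalls at $(a,b)$ and that $G_w(a,b)+\Delta\le h$. If $W$ is given by \eqref{eq:W1}, suppose also that $\norm{\bar x-x^*}\le\lambda$. Then some bead of $(a,b)$ satisfies
\[
c_i<V^*,\qquad\norm{x_i-x^*}\le\sqrt{2(V^*-c_i)/\mu}+5\rho .
\]
The last bound is at most $\lambda$ if $V^*\le c_i+4h$.
\end{lemma}

\begin{proof}
Consider the $1$-Lipschitz field
\[
Z(a,b)=\big(-P(a-x^*),\,-P(b-x^*)\big),
\]
and let $p$ be the pair given by Proposition \ref{prop:desc}(b). We have $W\le h=4n^2\delta$ at $(a,b)$ and at $p$. So in both pairs an end tied to $z$ is within $4nR$ of $z$, and an end tied to $\bar x$ is within $4n\lambda$ of $\bar x$. This gives $\norm{Z(a,b)}\le8nR$ and $|W(p)-W(a,b)|\le10n\delta\rho/\lambda=\delta/4$. Since $F_w(a,b)>\delta$, it follows from \eqref{eq:stall} and \eqref{eq:par} that
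\begin{equation}\label{eq:atp}
F_w(p)\ge\delta/2,\qquad G_w'(p;Z(p))\ge-2\cdot10^6n^3\Delta>-\delta/4 .
\end{equation}

Moving along $Z$ does not increase the distance between the ends, so the constraint of a probe remains satisfied. For an end $e$ of $p$ tied to $z$, put $\xi=P(e-x^*)$ and $\zeta=P(z-x^*)$. The derivative of $\norm{e-z}^2$ along $Z$ is $2\inpd{\zeta-\xi}{\xi}\le\norm\zeta^2/2\le R^2/2$. For an end tied to $\bar x$, the same bound holds with $\lambda$ in place of $R$. Thus $W'(p;Z(p))\le\delta/8$.

Each bead $x_i'$ of $p$ moves with the velocity $-P(x_i'-x^*)$. As $F_w(p)>0$, the maximum defining it is attained only by terms with $w_i(V(x_i')-c_i)=F_w(p)$. By Proposition \ref{prop:geo}(a), the derivative of such a term is at most
\[
-F_w(p)+w_i\Big(V^*-c_i-\frac\mu2\norm{x_i'-x^*}^2\Big).
\]
If the expression in parentheses were nonpositive for every $i$, we would get $G_w'(p;Z(p))\le-3\delta/8$, contrary to \eqref{eq:atp}. So it is positive for some $i$, and $\norm{x_i-x_i'}\le5\rho$ gives the claim. Finally, $\sqrt{8h/\mu}+5\rho=\lambda/\sqrt2+\lambda/(8n)\le\lambda$.
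\end{proof}

\begin{theorem}\label{thm:iter}
Let $(a_0,b_0)$ be an $R$-bracket. In (i) and (ii), consider a probe at the level $c$ started from a pair $(a,b)$ in opposite valleys with
\begin{equation}\label{eq:pre}
V(a),V(b)\le c,\qquad\norm{a-b}\le2R,\qquad W_0(a,b)\le n^2\delta .
\end{equation}
\begin{enumerate}[(i)]
\item If the probe stalls, then $c<V^*$. If moreover $V^*\le c+4h$, one of the three beads at the stall is within $\lambda$ of $x^*$.
\item If $V^*>c+h$, the probe stalls at a pair whose points lie in opposite valleys and have energy at most $c+h$.
\item Steps 1--3 are well defined and produce an $R/2$-bracket.
\item They use $O(n^{10}\sqrt\kappa)$ evaluations.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a bound on $G_w$. Successful calls of $\Descend$ decrease $G_w$. The weight is doubled only when $F_w\le\delta$, and $F_{2w}\le2F_w$, so each doubling adds at most $\delta$. Hence, if a leveling starts with $F_{2^{-n}}\le\delta$ and $W=W_{\rm start}$, all its iterates satisfy
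\begin{equation}\label{eq:budget}
G_w\le W_{\rm start}+(n+1)\delta .
\end{equation}

At the start of each round of a probe, the ends have energy at most $c+\delta$ and distance at most $2R$. So the midpoint has energy at most $c+\delta+LR^2/2$, and $F_{2^{-n}}\le\delta$ by \eqref{eq:sizes}. Replacing an end by the midpoint does not increase $W_0$. Therefore, throughout a probe satisfying \eqref{eq:pre},
\begin{equation}\label{eq:budget2}
G_w+\Delta\le n^2\delta+n(n+1)\delta+\Delta\le h .
\end{equation}
The same count shows that the initial value of $G_w$ and all its increases add up to at most $h$. Since $G_w\ge0$, the levelings of a probe make at most $h/\Delta$ successful calls. None of this depends on the answers of the valley tests.

\medskip
{\it Part (i)}: This follows from \eqref{eq:budget2} and Lemma \ref{lem:key}.

\medskip
{\it Part (ii)}: By \eqref{eq:budget2}, during a leveling both ends move along continuous paths in $\{V\le c+h\}$, so they stay in their valleys. At the end of a leveling, all three beads have energy at most $c+\delta\le V^*-\delta$. Hence the valley test is correct, and the new pair again lies in opposite valleys. If all $n$ rounds were completed, the last pair would have distance at most $2^{1-n}R$. Proposition \ref{prop:geo}(d) and \eqref{eq:sizes} would then give $V^*\le c+2\delta\le c+h$, a contradiction.

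\medskip
{\it Part (iii)}: The probes of Step 1 satisfy \eqref{eq:pre}. The probe at $c_0\le V^*-4h$ stalls by (ii). Proposition \ref{prop:geo}(d) gives $c_0+LR^2\ge V^*$, so the probe at that level does not stall, by (i). The final interval has length at most $\delta$. Thus (i) and (ii) give $\hat c<V^*\le\hat c+\delta+h\le\hat c+2h$, and
\begin{equation}\label{eq:cpm}
V^*-4h\le c_-<V^*-2h,\qquad c_+\ge V^* .
\end{equation}

In each leveling of Step 2, the initial beads are within $3R$ of $x^*$, so their energies are at most $V^*+5LR^2$. The guarded end starts with energy at most $V^*-4h\le c_-$. Hence $F_{2^{-n}}\le\delta$ and $W_{\rm start}\le\delta/4$, and \eqref{eq:budget} gives $G_w+\Delta\le(n+2)\delta\le h$. This has three consequences.
\begin{itemize}
\item The guarded end stays in its valley, with energy at most $c_-+h<V^*-h$.
\item The other end stays within $4n\lambda=R/200$ of $\bar x$.
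\item All beads stay within $2\sqrt{n+2}\,R$ of $z$. For large $C_0$, neighboring beads are therefore at most $R/100$ apart.
\end{itemize}

Every collected point has energy at most $c_++\delta\le c_-+9h/2$, so it undergoes at most nine slides. Note that $\sqrt{h/\mu}=R/(3200n)$. For large $C_0$, these slides move the point by at most $R/100$, and by Lemma \ref{lem:slide}(a) a discarded point was within $R/100$ of $x^*$ when it was collected. By Lemma \ref{lem:slide}(b), the guarded ends are not discarded and stay in their valleys. The remaining points have energy at most $c_-<V^*-\delta$, so the valley tests on them are correct. They also lie within $2nR$ of $z$. Hence any pair selected in Step 2 satisfies \eqref{eq:pre} with $c=c_-$.

It remains to see that there is a pair to select. By (i), one of the beads $\bar x$ is within $\lambda$ of $x^*$, and thus within $2R$ of $z$. Consider its two levelings. If one of them stalls, Lemma \ref{lem:key} shows that its guarded end is within $\lambda$ of $x^*$, because all other targets equal $c_+\ge V^*$. So, stall or not, the points collected from each leveling form a chain with steps at most $R/100$, from the guarded end to a point within $R/100$ of $x^*$. The two chains together form one chain with steps at most $R/50$, whose first and last points are the two guarded ends.

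These two points survive and lie in opposite valleys. Hence some two consecutive survivors of the chain lie in opposite valleys. If they were neighbors in the chain, their distance after the slides is at most $R/25$. Otherwise each was the neighbor of a discarded point, and both end up within $R/25$ of $x^*$. In either case their distance is less than $R/4$.

By \eqref{eq:cpm} and (ii), the probe of Step 3 stalls at a pair in opposite valleys with energies below $V^*-h$. A probe does not increase the distance between the ends, so by (i) both points are within $R/4+\lambda\le R/2$ of $x^*$. The parameter $h$ for the radius $R/2$ is a quarter of that for $R$. Thus the pair is an $R/2$-bracket.

\medskip
{\it Part (iv)}: By \eqref{eq:sizes}, a call of $\Descend$ in a leveling costs $O(kn^{7/2}\sqrt\kappa)$ evaluations of $V$. A valley test needs $O(n)$ slides and costs $O(n^3\sqrt\kappa)$. A probe has $k=2$ and makes $O(n^5)$ leveling calls and at most $n$ tests, so it costs $O(n^{17/2}\sqrt\kappa)$. There are $O(n)$ probes. Step 2 has at most six levelings, each with $k=n$ and $O(n^4)$ calls, followed by $O(n)$ slides and $O(n^2)$ tests. The total is $O(n^{10}\sqrt\kappa)$.
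\end{proof}

\begin{remark}
Theorem \ref{thm:iter} uses only the Lipschitz bound on $\nabla V$ and the inequalities (a) and (b) of Proposition \ref{prop:geo} at the stationary point $x^*$. Once a bracket is available, no convexity is needed beyond these two inequalities.
\end{remark}

\subsection{Solving the subproblem of minimization}\label{ssec:sub}

We now construct $\Descend$. It keeps the partial sums of $T$ gradients bounded along a path of length $O(T)$. Summation by parts then controls their average against every Lipschitz field at once.

\begin{proof}[Proof of Proposition \ref{prop:desc}]
By scaling we may assume $L=\Delta=1$ and $G(x_0)=0$, so that $\rho=T$. Put $\theta=(100T)^{-2}$.

\medskip
{\it The envelope}: The function $Q_q(y)=G(y)+2\norm{y-q}^2$ is $3$-strongly convex. Let $p(q)$ be its minimizer and $E(q)$ its minimum. The Moreau envelope $E$ is differentiable with $\nabla E(q)=4(q-p(q))$; see \cite{DP}. Strong convexity gives $\inpd{p(q)-p(q')}{q-q'}\ge\frac34\norm{p(q)-p(q')}^2$. Hence $p$ is $\frac43$-Lipschitz and $\nabla E$ is $4$-Lipschitz. We also have $E(x_0)\le0$ and, for every $u$,
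\begin{equation}\label{eq:opt}
G(p(q))\le E(q),\qquad G'(p(q);u)\ge\inpd{\nabla E(q)}{u}.
\end{equation}

\medskip
{\it Queries}: Given $q$, write $p=p(q)$ and put $y_0=q$. Let $y_{j+1}$ minimize the function obtained from $Q_q$ by linearizing all the $f_i$ at $y_j$. This takes one evaluation. The linearized function is $4$-strongly convex and differs from $Q_q$ by at most $\frac12\norm{\cdot-y_j}^2$. Comparing its values at $p$ and $y_{j+1}$ gives
\[
Q_q(y_{j+1})-E(q)+\norm{y_{j+1}-p}^2\le\tfrac32\norm{y_j-p}^2 .
\]
Since $Q_q(y_{j+1})-E(q)\ge\frac32\norm{y_{j+1}-p}^2$, the squared error contracts by the factor $3/5$. So $O(\log T)$ steps produce a point $y$ with
\begin{equation}\label{eq:inner}
\norm{y-p}^2\le\theta\norm{q-p}^2,\qquad Q_q(y)-E(q)\le\theta\norm{q-p}^2 .
\end{equation}
We call this a \emph{query} at $q$. If $G(y)\le-1$, the routine terminates. Otherwise it records $\widetilde E(q)=Q_q(y)$ and $g(q)=4(q-y)$.

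We check below that $E(q)\le1$ at every query. If the query does not terminate the routine, then $2\norm{y-q}^2=Q_q(y)-G(y)\le2+\theta\norm{q-p}^2$. With \eqref{eq:inner}, this yields
\begin{equation}\label{eq:query}
\begin{gathered}
\norm{q-p}\le1.01,\qquad E(q)\ge-1.01,\qquad G(p)\ge-4,\\
0\le\widetilde E(q)-E(q)\le2\theta,\qquad\norm{g(q)-\nabla E(q)}\le5\sqrt\theta .
\end{gathered}
\end{equation}

\medskip
{\it The iteration}: Let $S_0=0$. For $j=0,\dots,T-1$, first query $x_j$. If $S_j=0$, put $s_j=0$ and $q_j=x_j$. Otherwise let
\[
e=-S_j/\norm{S_j},\qquad\psi(s)=\widetilde E(x_j+se)+s/T .
\]
Query $s=\frac1{20},\frac2{20},\dots$ until $\psi(s)>\psi(0)$. Bisect the last interval, keeping $\psi\le\psi(0)$ at its left end and $\psi>\psi(0)$ at its right end, until its length $\omega$ lies in $[\frac1{40T},\frac1{20T}]$. Let $s_j$ be its left end and $q_j=x_j+s_je$. In both cases put
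\[
g_j=g(q_j),\qquad x_{j+1}=q_j-g_j/4,\qquad S_{j+1}=S_j+g_j .
\]
Finally query $x_T$. The routine stalls if no query has terminated it.

By \eqref{eq:query}, every recorded point with $\psi(s)\le\psi(0)$ satisfies $E(x_j+se)+s/T\le E(x_j)+2\theta$. Since $\nabla E$ is $4$-Lipschitz, $E(x_{j+1})\le E(q_j)-\frac18\norm{\nabla E(q_j)}^2+4\theta$, and $E\le E(q_j)+4\theta$ on $[q_j,x_{j+1}]$. Therefore
\begin{equation}\label{eq:dec}
E(x_{j+1})+s_j/T+\tfrac18\norm{\nabla E(q_j)}^2\le E(x_j)+6\theta .
\end{equation}
So $E\le0.01$ at these recorded points and on these segments. Every other point covered by a line search is within $1/20$ of such a recorded point, where $\norm{\nabla E}\le5$. By induction, each query point is joined to $x_0$ by a polygonal path on which $E\le1$, as required.

Summing \eqref{eq:dec} and using $E\ge-1.01$, we obtain
\[
\sum s_j\le2T,\qquad\sum\norm{\nabla E(q_j)}^2\le16,\qquad\sum\norm{g_j}^2\le17 .
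\]
These bounds also hold for an unfinished run, up to its last recorded point with $\psi\le\psi(0)$. Hence the polygon $x_0,q_0,x_1,q_1,\dots$ has length at most $2T+\sqrt{17T}/4\le3T$. There are $O(T)$ steps of length $1/20$ and $O(T\log T)$ bisection steps, which gives $O(T\log^2T)$ evaluations.

By convexity, $G\le Q_{x_0}\le0$ on $[x_0,p(x_0)]$. Applying the map $p$ to the polygonal paths and using \eqref{eq:opt}, we see that $p(q)$ is joined to $x_0$ in $\{G\le1\}$ for every query point $q$.

\medskip
{\it Outcome (a)}: Suppose that the query at $q$ terminates the routine. On $[p(q),y]$ we have $Q_q\le E(q)+\theta\norm{q-p(q)}^2$, and the distance to $q$ is at least $0.99\norm{q-p(q)}$. So $G\le E(q)\le1$ on this segment.

If this is not the first query, $q$ is within $1.02$ of a recorded point of the polygon. As $q\mapsto q-p(q)$ is $1$-Lipschitz, $\norm{y-q}\le2.1$. Thus $\norm{y-x_0}\le3T+3.2\le5T$, and we return $y$.

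If it is the first query, then $0=Q_{x_0}(x_0)\ge E(x_0)+\frac32\norm{x_0-p(x_0)}^2$ and \eqref{eq:inner} give $Q_{x_0}(y)\le0$. So $G\le-2\norm{\cdot-x_0}^2$ on $[x_0,y]$. We return $y$ if $\norm{y-x_0}\le1$, and otherwise the point of this segment at distance $1$ from $x_0$.

\medskip
{\it Outcome (b)}: The final bisection interval and \eqref{eq:query} give
\[
\inpd{g_j}{e}\ge-1/T-2\theta/\omega-2\omega-5\sqrt\theta\ge-2/T .
\]
Therefore $\norm{S_{j+1}}^2\le\norm{S_j}^2+4\norm{S_j}/T+\norm{g_j}^2$, which is also true if $S_j=0$. The maximum $M$ of the $\norm{S_j}$ thus satisfies $M^2\le4M+17$, so $M\le6.6$. By \eqref{eq:query}, all partial sums of the vectors $\nabla E(q_j)$ have norm at most $7$.

The points $p_j=p(q_j)$ satisfy $\norm{p_j-x_0}\le4T$ and $\sum\norm{p_{j+1}-p_j}\le4T$. They are reachable, and $G(p_j)\ge-4$. Summation by parts gives
\[
\Big|\sum_{j=0}^{T-1}\inpd{\nabla E(q_j)}{Z(p_j)}\Big|\le7\Big(\norm{Z(p_{T-1})}+\sum_{j=0}^{T-2}\norm{p_{j+1}-p_j}\Big)\le7\norm{Z(x_0)}+56T .
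\]
At least one term of the sum is no smaller than $-56-7\norm{Z(x_0)}/T$. By \eqref{eq:opt}, the corresponding point $p_j$ satisfies \eqref{eq:stall}.
\end{proof}

\section{Starting from a single state}\label{sec:start}

Descent from one point either converges to $x^*$ or falls into a valley. To find the other valley we tilt the energy. For any $x$, the function $V_x=V-\inpd{\nabla V(x)}{\cdot}$ satisfies Assumption A with the same $v$, and its saddle point is the known point $x$.

\begin{proposition}\label{prop:start}
Let $\nabla V(x_0)\ne0$ and $\tau=\varepsilon\norm{\nabla V(x_0)}/L$. With $O(\sqrt\kappa\log^2(2\kappa)\log(2\kappa/\varepsilon))$ evaluations one can find either a point within $\tau$ of $x^*$, or a number $R\le C\kappa^4\tau/\varepsilon$ together with an $R$-bracket.
\end{proposition}

\begin{proof}
{\it The first valley}: We maintain a point $x$ and a number $H$ with
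\begin{equation}\label{eq:inv}
V(x)\le V^*+H,\qquad\mu\norm{x-x^*}^2\le H,
\end{equation}
starting from $x_0$ and $H=L\norm{\nabla V(x_0)}^2/\mu^2=\mu\kappa^3\tau^2/\varepsilon^2$. Slide $x$ up to $4C_1$ times with parameter $H/(2C_1)$. If a slide stalls, the current point satisfies \eqref{eq:inv} with $H/2$, by Lemma \ref{lem:slide}(a), and we repeat with this value. After $O(\log(2\kappa/\varepsilon))$ repetitions $H\le\mu\tau^2$, and we are done. Otherwise, at some stage all $4C_1$ slides succeed. This gives a point $x$ with
\[
V(x)\le V^*-H,\qquad\norm{x-x^*}\le C\sqrt{H/\mu}.
\]

\medskip
{\it Two tilts}: Let $D=C_2\kappa^2H$, with a large absolute constant $C_2$. A prolonged slide from $x$ gives $x'$ with $V(x')\le V^*-D$ and $\norm{x'-x}\le C\sqrt{D/\mu}$. Put
\[
\varphi(s)=V_x\big(x+s(x'-x)\big)-V_x(x).
\]
Then $\varphi(0)=\varphi'(0)=0$ and $\varphi(1)\le-D+C\kappa H+C\kappa\sqrt{HD}\le-D/2$. The derivative $\varphi'$ is $A$-Lipschitz with $A=C\kappa D\ge D$.

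Let $\chi(s)=\varphi(s)/s$ and $s_0=D/(2A)$. Since $\chi(s_0)\ge-As_0/2=-D/4$, the mean slope of $\chi$ on $[s_0,1]$ is at most $-D/4$. On this interval $|\chi'|\le A/2$, and $\chi''=(\varphi''-2\chi')/s$ almost everywhere, so $\chi'$ is $(2A/s_0)$-Lipschitz. Bisecting $O(\log2\kappa)$ times, and keeping the half with the smaller mean slope, we find $s\in[s_0,1]$ with $\chi'(s)\le-D/8$. For $y=x+s(x'-x)$ this means
\[
V_y(x)-V_y(y)=s\varphi'(s)-\varphi(s)=s^2\chi'(s)\le-Ds_0^2/8 .
\]
Thus $x'$ lies in the valley of $V_x$ on the side $\sigma=\sgn\inpd{v}{x'-x}$, and $x$ lies in the valley of $V_y$ on the side $\sgn\inpd v{x-y}=-\sigma$. Both depths are at least $D/(C\kappa^2)$.

\medskip
{\it Removing the tilts}: Let $D'=C_3\kappa^2D$, with a large absolute constant $C_3$. Prolonged slides of $x'$ for $V_x$ and of $x$ for $V_y$ take $O(\log2\kappa)$ slides. They give points $a$ and $b$ at depth at least $D'$ in these two valleys, with $\norm{a-x},\norm{b-y}\le C\sqrt{D'/\mu}$. Since $x$ and $y$ are within $C\sqrt{D/\mu}$ of $x^*$,
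\[
V(a),V(b)\le V^*-D'+C\kappa\sqrt{DD'}\le V^*-D'/2 .
\]
On the segment from $a$ to its projection onto $x+v^\perp$, the function $V_x$ rises by at least $D'$, while its gradient has norm at most $L\norm{a-x}$. Hence
\[
|\inpd v{a-x}|\ge\frac{D'}{L\norm{a-x}}\ge\frac{\sqrt{D'/\mu}}{C\kappa}>\norm{x-x^*}
\]
for large $C_3$. So $t(a)$ has the sign $\sigma$, and in the same way $t(b)$ has the sign $-\sigma$. Both points lie within $R=C\sqrt{D'/\mu}\le C\kappa^4\tau/\varepsilon$ of $x^*$. No constant in this proof depends on $C_0$. For large $C_0$ we therefore have $4h\le D'/2$ in \eqref{eq:par}, and $(a,b)$ is an $R$-bracket.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\nabla V(x_0)\ne0$. Any point within $\tau$ of $x^*$ satisfies both required inequalities. If Proposition \ref{prop:start} does not give such a point, it gives an $R$-bracket. By Theorem \ref{thm:iter}, $O(\log(2\kappa/\varepsilon))$ iterations reduce its radius below $\tau$, and each costs $O(\sqrt\kappa\log^{10}2\kappa)$ evaluations.

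For the converse we use the classical lower bound for convex minimization \cite{NY,Nesterov}. For $\kappa\ge4$, $\varepsilon\le1/4$ and large dimension, every deterministic first-order method needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ evaluations to reduce the distance to the minimizer by the factor $\varepsilon$, on some $\mu$-strongly convex quadratic $f$ with $L$-Lipschitz gradient. The energy $V(\xi,t)=f(\xi)-\mu t^2/2$ satisfies Assumption A, and a saddle search for $V$ started at $t=0$ is such a method for $f$.
\end{proof}

\section{An example}

Assumption A does not by itself make the original IMF converge, even for a smooth and well conditioned energy. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$, with $r|\chi'(r)|\le\frac14$ and $r^2|\chi''(r)|\le\frac14$. A cutoff that varies slowly in $\log r$ has these properties. On $\Real^2$ define
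\[
V(x)=\frac{x_1^2-x_2^2}2+x_1x_2-\sum_{p\in\{\pm1\}^2}(x_1-p_1)(x_2-p_2)\,\chi(\norm{x-p}).
\]
The terms of the sum have disjoint supports. Differentiation gives
\[
|\partial_1^2V-1|\le\tfrac12,\qquad|\partial_2^2V+1|\le\tfrac12,\qquad|\partial_1\partial_2V|\le\tfrac{11}8 .
\]
So Assumption A holds with $v=(0,1)$, $\mu=1/2$ and $L=3$, and $x^*=0$.

At each of the four points $p$, the gradient is $(p_1+p_2,\,p_1-p_2)$ and the Hessian is $\operatorname{diag}(1,-1)$. The lowest eigenvector there is exactly $v$, and the subproblem \eqref{eq:imf} is the minimization of the strongly convex function $V(y_1,p_2)-V(p_1,y_2)$. Its solution is $(-p_2,p_1)$. Thus the IMF with $\alpha=\beta=1$, with exact eigenvectors and exact minimization, cycles through the four points forever. The scheme of Theorem \ref{thm:main} converges from every initial point, with $O(\log(2/\varepsilon))$ evaluations.

\section{Concluding remarks}

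For energies that are strongly concave along one direction and strongly convex across it, an index-1 saddle point costs as many force evaluations as a minimum, up to logarithmic factors. Knowing the reaction coordinate in advance can save no more than these factors. This gives an affirmative answer, for this class, to the question in \cite{GLZ} about counterparts of the fast minimization methods.

The result concerns the order of the complexity. We have not optimized the constants or the power of the logarithm, and we make no claim about the practical speed of the scheme as written. Two questions remain open. The first is whether the same order holds under the weaker condition that the Hessian has one eigenvalue in $[-L,-\mu]$ and all others in $[\mu,L]$ at every point, with no fixed direction $v$. The second is whether it holds for a fixed index $m\ge2$. In that case the set $\{V<V^*\}$ is connected, and two states no longer bracket the saddle point.

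\end{document}
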